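# Smooth symmetric secant updates with bounded deterioration: a converse to the Bregman strategy for the sSQP method

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández proved that the stabilized SQP method converges superlinearly without constraint qualifications when its matrices are updated by Bregman projections. The proof rests on bounded deterioration. We determine which updates have this property. We treat smooth secant updates of symmetric $n\times n$ matrices, $n\ge4$, with corrections of any rank, and allow the error to be measured by any smooth nondegenerate distance. Near each point of an open dense set, an update with bounded deterioration agrees to first order in the secant residual with a member of one of two families. The first consists of Bregman updates in a linear fractional variable. The second comes from a log-determinant deformation of Bregman distances, and neither family contains the other. Conversely, all these updates have bounded deterioration. With Lipschitz second derivatives and a good initial point and matrix, they give superlinear convergence under the second-order sufficient condition. For corrections of rank two we obtain an explicit finite-dimensional list. Apart from weighted PSB updates, the members of this list that work at every Hessian are not of Bregman type.

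**Keywords** Quasi-Newton methods · Bounded deterioration · Bregman distance · Stabilized sequential quadratic programming · Superlinear convergence

**Mathematics Subject Classification** 65K05 · 90C30 · 90C53

## 1 Introduction

Given $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ with locally Lipschitz second derivatives, consider the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le0. \tag{1}$$

Let $\Psi(x,\mu)=f'(x)+g'(x)^\top\mu$, and let $\sigma(x,\mu)=\|(\Psi(x,\mu),\min\{-g(x),\mu\})\|$ be the residual of the Karush–Kuhn–Tucker (KKT) system. The quasi-Newton *stabilized SQP* (sSQP) method passes from $w^k=(x^k,\mu^k)$ to a solution $w^{k+1}$ of

$$\begin{aligned}0&=\Psi(x^k,\mu^{k+1})+M_ks^k,\\ 0&\le\mu^{k+1}\perp\big[g(x^k)+g'(x^k)s^k-\sigma_k(\mu^{k+1}-\mu^k)\big]\le0,\end{aligned} \tag{2}$$

where $s^k=x^{k+1}-x^k$ and $\sigma_k=\sigma(w^k)$. It then chooses a symmetric matrix satisfying

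$$M_{k+1}s^k=y^k:=\Psi(x^{k+1},\mu^{k+1})-\Psi(x^k,\mu^{k+1}). \tag{3}$$

The method with exact Hessians is due to Wright [15]. Fernández and Solodov [9] proved its fast local convergence under the second-order sufficient condition alone, and its primal rate was recently analyzed in [16]. Fernández [8] obtained superlinear convergence of (2)–(3) when $M_{k+1}$ minimizes a Bregman distance

$$D_\varphi(A,M)=\varphi(A)-\varphi(M)-\langle\varphi'(M),A-M\rangle$$

to $M=M_k$. He closed by asking for practical updates that, unlike BFGS, do not need a positive definite Hessian of the Lagrangian.

His argument follows the bounded deterioration principle of Broyden, Dennis and Moré [1]: in a suitable distance, the update moves away from the Hessian by at most a multiple of the error in the secant data. Many sufficient conditions for such estimates are known. They use weighted Frobenius norms [1, 5, 6], the trace and log-determinant function [2], or Bregman distances [8]. Variational descriptions of particular updates are given in [10, 11, 12]. For linear inverse problems with vector unknowns, Csiszár [3] derived Bregman projections from axioms on the projection rule. We know of no published result that starts from bounded deterioration and recovers the update.

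This paper proves such a converse. We assume no variational principle, invariance or bound on the rank. Two kinds of distances appear in the answer. A distance of the *first kind* is

$$D(A,M)=D_\varphi(T(A),T(M)),\qquad T(M)=\Delta(I-C\Delta)^{-1},\quad \Delta=M-M_*, \tag{4}$$

where $M_*$ and $C$ are symmetric and $\varphi$ is smooth with positive definite Hessian. A distance of the *second kind* is

$$D(A,M)=\varphi(A)-\varphi(M)-\frac1\tau\log\det\big(I+\tau\varphi'(M)(A-M)\big), \tag{5}$$

where $\tau\ne0$, $\varphi$ is smooth, and $X\mapsto\varphi''[X]+\tau\varphi'X\varphi'$ is positive definite. Formula (5) tends to $D_\varphi$ as $\tau\to0$. It is a determinant analogue of the logarithmic divergences studied by Wong [14].

Theorem 1 states that, for $n\ge4$, every smooth symmetric secant update with bounded deterioration in a smooth nondegenerate distance agrees to first order with the least-change update of (4) or (5), locally on an open dense set. Conversely, first-order agreement is enough for bounded deterioration, so the higher-order terms are free. Theorem 2 lists the updates of rank two, and thereby answers the closing question of [8] within that class.

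Section 2 fixes the definitions and treats the two families. Section 3 proves the classification and Sect. 4 specializes it to rank two. Section 5 returns to the sSQP method. Examples and remarks follow in Sects. 6 and 7.

We use the following notation. The space $\mathbb S$ of symmetric $n\times n$ matrices carries the inner product $\langle X,Y\rangle=\operatorname{tr}XY$, and $\Omega\subset\mathbb S$ is open. Smooth means $C^\infty$. We write $u\odot v=uv^\top+vu^\top$ and $X(u,v)=u^\top Xv$, and $B\otimes B$ is the operator $X\mapsto BXB$. For $s\neq0$, let $\mathcal N_s=\{X\in\mathbb S\mid Xs=0\}$, so that $\mathcal N_s^\perp=\{s\odot\lambda\mid\lambda\in\mathbb R^n\}$. A prime on a scalar function denotes its gradient. For a field $B:\Omega\to\mathbb S$, the derivative in the direction $X$ is $B'[X]$, and

$$S_B=B'-B\otimes B.$$

## 2 Secant updates and distances

A *secant update* on $\Omega$ is a smooth map $U(M,s,y)\in\mathbb S$, defined near $\{(M,s,Ms)\mid M\in\Omega,\ s\ne0\}$, such that

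$$U(M,s,y)s=y,\qquad U(M,s,Ms)=M,\qquad U(M,ts,ty)=U(M,s,y)\quad(t>0).$$

With $\|s\|=1$ and $r=y-Ms$, we have, locally uniformly,

$$U(M,s,y)=M+L(M,s)r+O(\|r\|^2), \tag{6}$$

where $L(M,s):\mathbb R^n\to\mathbb S$ is linear and $(Lr)s=r$. Thus $L(M,s)$ is determined by its range, which is a complement of $\mathcal N_s$. Two updates are *tangent* if they have the same $L$.

A *metric* is a smooth field $G$ of self-adjoint positive definite operators on $\mathbb S$. An update is *orthogonal for* $G$ if the range of $L(M,s)$ is $(G(M)\mathcal N_s)^\perp$. Updates that are orthogonal for pointwise proportional metrics are tangent.

A *distance* is a smooth function $D(A,M)\ge0$, defined near the diagonal of $\Omega\times\Omega$, such that $D(M,M)=0$ and $G(M)=D''_{MM}(M,M)$ is positive definite. We call $G$ the metric of $D$. On the diagonal, $D''_{AA}=-D''_{AM}=G$. By the implicit function theorem, locally minimizing $D(N,M)$ subject to $Ns=y$ defines a secant update. This is the *least-change update* of $D$, and it is orthogonal for $G$.

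**Definition 1** An update $U$ has *bounded deterioration* with respect to a distance $D$ if each point of $\Omega$ has a neighborhood $\mathcal U$ such that

$$D(A,U(M,s,As))\le D(A,M)\qquad\forall A,M\in\mathcal U,\ s\ne0. \tag{7}$$

By Lipschitz continuity, (7) is locally equivalent to the familiar form

$$D(A,U(M,s,y))\le D(A,M)+\ell\,\|y-As\|/\|s\|.$$

The definition does not require $U$ to minimize $D$. For example, the analysis of DFP in [1] corresponds to $D(A,M)=\|A^{-1/2}(M-A)A^{-1/2}\|^2$.

Put $\xi(A,M)=G(M)^{-1}D'_M(A,M)$. We call $D$ *compatible* if, near the diagonal,

$$(M-A)s=0\quad\Longrightarrow\quad\xi(A,M)s=0. \tag{8}$$

**Proposition 1** *An update $U$ has bounded deterioration with respect to $D$ if and only if $D$ is compatible and $U$ is orthogonal for its metric. In that case each point has a neighborhood on which, for some $\eta>0$,*

$$D(A,M_+)+\eta\|M_+-M\|^2\le D(A,M),\qquad M_+=U(M,s,As). \tag{9}$$

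*Proof* Let $\|s\|=1$. Assume (7), let $(M-A)s=0$, and put $M_t=M-tL(M,s)r$ for an arbitrary $r$. Then $As-M_ts=tr$, so $U(M_t,s,As)=M+O(t^2)$. Hence $D(A,M)\le D(A,M_t)+O(t^2)$ for both signs of $t$, which gives

$$\langle D'_M(A,M),L(M,s)r\rangle=0.$$

Take $A=M-tE$ with $E\in\mathcal N_s$, divide by $t$ and let $t\to0$. We find that the range of $L$ is orthogonal to $G\mathcal N_s$, and therefore equals $(G\mathcal N_s)^\perp$. The last display now says that $\xi(A,M)\in\mathcal N_s$.

Conversely, let $r=(A-M)s$. By (6),

$$M_+-M=L(M_+,s)r+O(\|r\|^2),\qquad\|r\|\le\|M_+-M\|=O(\|r\|).$$

Since $(M_+-A)s=0$, the gradient $D'_M(A,M_+)$ is orthogonal to $L(M_+,s)r$. Its norm is $O(\|M_+-A\|)$. Local strong convexity of $D(A,\cdot)$ gives, for some $\eta>0$,

$$D(A,M)\ge D(A,M_+)-O(\|M_+-A\|\|r\|^2)+2\eta\|M_+-M\|^2.$$

This implies (9) on a small enough neighborhood. $\square$

The next result shows that both families are compatible and satisfy the Pythagorean identity used in [8].

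**Proposition 2** *Formulas (4) and (5) define compatible distances. With $E=M-A$,*

$$\xi(A,M)=E(I+BE)^{-1}=(I+EB)^{-1}E, \tag{10}$$

*where $B=B(M)$ is as follows.*

- *For (4), $B=(I-C\Delta)^{-1}C$. Here $S_B=0$ and $\langle GX,Y\rangle=\langle\varphi''(T(M))T'[X],T'[Y]\rangle$.*
- *For (5), $B=-\tau\varphi'$ and $G=-S_B/\tau$.*

*If $N$ is the least-change update of $M$ for $(s,As)$, then, locally,*

$$D(A,M)=D(A,N)+D(N,M). \tag{11}$$

*Proof* For (4), put $J=(I-C\Delta)^{-1}$. Then $J'[X]=BXJ$, so $S_B=0$ and

$$T'[X]=J^\top XJ,\qquad T''[X,Y]=T'[XBY+YBX]. \tag{12}$$

Also $T(M)-T(A)=J(M)^\top EJ(A)=T'[E(I+BE)^{-1}]$. Since

$$\langle D'_M,X\rangle=\langle\varphi''(T(M))T'[X],T(M)-T(A)\rangle,$$

we obtain (10). With $r_*=y-M_*s$, the equation $Ns=y$ is equivalent to $T(N)(s-Cr_*)=r_*$. Hence (11) is the Pythagorean identity for a Bregman projection onto an affine set.

For (5), put $Z=E(I+BE)^{-1}$. Using $(I+BE)^{-1}B=B-BZB$, we get

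$$\tau\langle D'_M,X\rangle=\langle B,X\rangle-\operatorname{tr}\big((I+BE)^{-1}(B'[X]E+BX)\big)=-\langle S_B[X],Z\rangle.$$

The operator $-S_B/\tau=\varphi''+\tau\varphi'\otimes\varphi'$ is positive definite. Thus $D$ is a distance and (10) holds.

To prove (11), let $\hat B=(I-B(N-M))^{-1}B$. Then

$$I-B(A-M)=(I-B(N-M))(I-\hat B(A-N)).$$

Optimality of $N$ gives $\hat B-B(N)=\tau D'_A(N,M)\in\mathcal N_s^\perp$. So $\hat B$ and $B(N)$ agree as quadratic forms on $s^\perp$. As $A-N\in\mathcal N_s$, it follows that $\det(I-\hat B(A-N))=\det(I-B(N)(A-N))$. Taking logarithms of determinants in the last display yields (11). $\square$

## 3 Classification of the updates

Throughout this section and the next, $n\ge4$. We expand a compatible distance along the diagonal. Extracting a metric and a connection in this way is a device from information geometry [7]. The restrictions that we obtain come from (8).

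### 3.1 Algebraic preliminaries

**Lemma 1** *A linear operator on $\mathbb S$ that sends every $uu^\top$ to a multiple of itself is a multiple of the identity.*

*Proof* For independent $u,v$, the identity

$$(u+v)(u+v)^\top+(u-v)(u-v)^\top=2uu^\top+2vv^\top$$

is, up to a factor, the only linear relation among these four matrices. Applying the operator shows that their eigenvalues coincide. $\square$

In particular, if one update is orthogonal for both $G$ and $\tilde G$, then these metrics are proportional. Indeed, $G^{-1}\tilde G$ preserves every $\mathcal N_s$, hence every line $\mathbb Ruu^\top=\bigcap_{s\perp u}\mathcal N_s$.

**Lemma 2** *Let $R:\mathbb S\to\mathbb S$ be a homogeneous polynomial map of degree $d\in\{2,3\}$ such that $Es=0$ implies $R(E)s=0$. Then*

$$R(E)=E\Lambda(E)E+q(E)E,$$

*where $\Lambda:\mathbb S\to\mathbb S$ and $q:\mathbb S\to\mathbb R$ are homogeneous polynomials of degrees $d-2$ and $d-1$.*

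*Proof* Let $\hat R$ be the symmetric multilinear form of $R$, evaluated at $u_1u_1^\top,\dots,u_du_d^\top$. Up to a factor it is a coefficient of $R(\sum t_iu_iu_i^\top)$, so it annihilates the vectors orthogonal to all the $u_i$. If $V=[u_1\cdots u_d]$ has full rank, then $\hat R=VKV^\top$ for a unique symmetric $d\times d$ matrix $K$.

For every $d\times d$ minor $\delta$ of $V$, Cramer's rule shows that $\delta^2K$ is polynomial in $V$. Since $n>d$, there are two different minors, and they are coprime. Therefore $K$ is polynomial.

Let $d=3$. By homogeneity and symmetry, $K_{11}$ is a symmetric bilinear function of $u_2u_2^\top$ and $u_3u_3^\top$. Likewise $K_{12}=u_1^\top\Lambda_0(u_3u_3^\top)u_2$ with $\Lambda_0:\mathbb S\to\mathbb S$ linear. The other entries follow by permuting indices. The matrices $uu^\top$ span $\mathbb S$, so $R$ has the stated form. For $d=2$, the same argument shows that $K_{11}$ is linear in $u_2u_2^\top$ and that $\Lambda_0$ is constant. $\square$

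We call a positive definite operator $G$ on $\mathbb S$ *isotropic* if

$$GX=WXW+a\langle W,X\rangle W \tag{13}$$

for some $W\succ0$ and $a\in\mathbb R$. Necessarily $1+an>0$. The matrix $(1+a)^{1/2}W$ represents the quadratic form $u\mapsto\langle G[uu^\top],uu^\top\rangle^{1/2}$. It follows that $W$ and $a$ depend smoothly on $G$, and that the isotropic operators form a closed subset of the positive definite ones.

**Lemma 3** *Let $G$ be self-adjoint, positive definite and not isotropic. Let $\alpha,\beta,\pi$ be linear operators on $\mathbb S$, and put*

$$J_EX=E\alpha[X]E+X\beta[E]E+E\beta[E]X+\langle\pi[X],E\rangle E. \tag{14}$$

*If $GJ_E$ is self-adjoint for every $E$, then $\beta=0$, and $\alpha$ and $\pi$ are multiples of $G$.*

*Proof* Let $H=G^{-1}$, so that $J_EH$ is self-adjoint. Put

$$H_y=H[yy^\top],\qquad h(y)=H_yy,\qquad\vartheta(y)=\langle h(y),y\rangle.$$

The quartic $\vartheta$ is positive for $y\ne0$, and $\vartheta'=4h$. For a subspace $\mathcal S\subset\mathbb R^n$ let

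$$\mathcal V(\mathcal S)=\operatorname{span}\{H_yx\mid x,y\in\mathcal S\}.$$

No nonzero $y\in\mathcal S$ is orthogonal to $\mathcal V(\mathcal S)$. Hence the orthogonal projection $\mathcal V(\mathcal S)\to\mathcal S$ is onto.

*Step 1: if $\beta\ne0$, then $\dim\mathcal V(\Pi)=2$ for every plane $\Pi$.* If $Ey=0$, then $\langle J_EX,yy^\top\rangle=0$ for all $X$, so $J_EH_y=0$. Multiplying by $x\in\ker E$ gives $E\beta[E]H_yx=0$. Applying this to matrices of rank two and passing to limits, we obtain, for every plane $\Pi$,

$$\beta[E]z\perp\mathcal V(\Pi^\perp)\qquad\text{if }z\in\Pi\text{ and }\operatorname{range}E\subset\Pi. \tag{15}$$

We claim that, for some $\Pi$, the vectors $\beta[E]z$ in (15) span at least two dimensions. Otherwise all the vectors $b(u)=\beta[uu^\top]u$ are multiples of one vector $b_0\ne0$. If $b\not\equiv0$, then $b(u)\neq0$ on a dense set, and $b(u)\perp h(y)$ whenever $y\perp u$. This gives $b_0\perp h(y)$ for all $y$, which fails at $y=b_0$.

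Thus $b\equiv0$. Differentiating this identity shows that $\beta[uu^\top](v,v)=-\beta[u\odot v](u,v)$ is symmetric in $u,v$. It is nonzero for some pair, because $\beta\ne0$. For that pair, $\beta[uu^\top]v$ is orthogonal to $u$ but not to $v$, while $\beta[vv^\top]u$ is orthogonal to $v$ but not to $u$. These two vectors are independent, which proves the claim.

The property in the claim is the nonvanishing of a polynomial in a basis of $\Pi$, so it holds for a dense set of planes. By (15) and lower semicontinuity of rank, $\dim\mathcal V(\mathcal S)\le n-2$ whenever $\dim\mathcal S=n-2$. For these subspaces the projection $\mathcal V(\mathcal S)\to\mathcal S$ is therefore injective.

Now let $z\in\mathcal V(\Pi)$ be orthogonal to the plane $\Pi$. Since $n\ge4$, there is $\mathcal S$ of dimension $n-2$ with $\Pi\subset\mathcal S\subset z^\perp$. Hence $z=0$, and $\dim\mathcal V(\Pi)=2$.

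*Step 2: $\beta=0$.* Suppose not. At a minimizer of $\vartheta$ on the unit sphere, $h'$ is positive definite. So there are $y_1,y_2$ with $h'(y_i)$ invertible and $h(y_1),h(y_2)$ independent.

For $x$ independent of $y_i$, the plane $\mathcal V(\operatorname{span}\{x,y_i\})$ contains $h(x)$. It also contains the independent vectors $h(y_i)=h'(y_i)y_i/3$ and $h'(y_i)x$. Modulo $h(y_i)$, the components of $h'(y_i)x$ are $n-1$ independent linear forms. By unique factorization,

$$h(x)\equiv\lambda_i(x)\,h'(y_i)x\pmod{h(y_i)}$$

with a quadratic form $\lambda_i$, which is nonzero because the values of $h$ are not collinear. Modulo both $h(y_1)$ and $h(y_2)$, there remain $n-2\ge2$ independent linear forms. Hence $\lambda_1$ and $\lambda_2$ are greatest common divisors of the same polynomials, and are proportional.

It follows that $\lambda=\lambda_1$ divides every component of $h$. Write $h(x)=\lambda(x)Kx$, so that $\vartheta=\lambda\langle Kx,x\rangle$. The form $\lambda$ is definite, hence irreducible over $\mathbb R$. The identity

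$$4\lambda Kx=\langle Kx,x\rangle\lambda'+\lambda(K+K^\top)x$$

shows that $\lambda$ divides $\langle Kx,x\rangle$. So $\vartheta$ is the square of a definite quadratic form.

After a linear change of coordinates in $\mathbb R^n$, which preserves isotropy and the conclusion of Step 1, we have $h(x)=\|x\|^2x$. Then $\mathcal V(\Pi)=\Pi$, that is, $H_yx\in\operatorname{span}\{x,y\}$. For unit $y$ this forces $H_y=(1-t(y))yy^\top+t(y)I$. For orthogonal unit vectors $x,y$ we have $t(y)=\langle H_y,xx^\top\rangle=t(x)$, so $t$ is constant. Thus $H$ and $G$ are isotropic, a contradiction.

*Step 3: $\alpha$ and $\pi$.* Put $\tilde\alpha=\alpha H$ and $\tilde\pi=\pi H$. Polarizing $\langle J_EHY,Z\rangle$ in $E$ shows that

$$2\tilde\alpha[Y](u,v)Z(u,v)+\tilde\pi[Y](u,u)Z(v,v)+\tilde\pi[Y](v,v)Z(u,u)$$

is symmetric in $Y,Z$. Let the form $Y$ vanish on a plane $\Pi$, and let $u,v$ be any basis of $\Pi$. The expression then vanishes for every $Z$, so $\tilde\alpha[Y]$ and $\tilde\pi[Y]$ vanish on $\Pi$. By duality, $\tilde\alpha^*[uu^\top]$ and $\tilde\pi^*[uu^\top]$ have their ranges in every plane containing $u$. They are therefore multiples of $uu^\top$, and Lemma 1 applies. $\square$

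### 3.2 Structure of compatible distances

**Proposition 3** *Let $D$ be compatible, with metric $G$. There are unique smooth fields $B,F:\Omega\to\mathbb S$ such that*

$$\xi(M-E,M)=E-EBE-\langle F,E\rangle E+O(\|E\|^3).$$

*With $\Gamma(X,Y)=XBY+YBX+\langle F,X\rangle Y+\langle F,Y\rangle X$,*

$$\langle G'[X]Z-G\Gamma(X,Z),\,Y\rangle\quad\text{is symmetric in }X,Y. \tag{16}$$

*At every point where $G$ is not isotropic, $S_B$ is a multiple of $G$ and $F'$ is self-adjoint.*

*Proof* By (8), each homogeneous Taylor term of $E\mapsto\xi(M-E,M)$ annihilates $\ker E$. Lemma 2 gives

$$\xi(M-E,M)=E-\tfrac12\Gamma(E,E)+\Xi(E)+O(\|E\|^4),\qquad\Xi(E)=E\Lambda[E]E+q(E)E.$$

The fields $B$ and $F$ can be read off from

$$\Gamma(uu^\top,vv^\top)=B(u,v)\,u\odot v+F(u,u)vv^\top+F(v,v)uu^\top,$$

so they are unique and smooth.

Differentiate $D'_M=G\xi$ with respect to $M$, keeping $A=M-E$ fixed. Up to $O(\|E\|^3)$,

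$$D''_{MM}X=G'[X]\big(E-\tfrac12\Gamma(E,E)\big)+G\big(X-\Gamma(X,E)-\tfrac12\Gamma'[X](E,E)+\Xi'(E)X\big).$$

Each homogeneous part in $E$ is a self-adjoint operator in $X$. The linear part gives (16). Combining the quadratic part with (16) for $Z=\Gamma(E,E)$, we find that

$$X\mapsto G\big(\tfrac12\Gamma'[X](E,E)+\tfrac12\Gamma(X,\Gamma(E,E))-\Xi'(E)X\big)$$

is self-adjoint. Apart from a term $c(E)X$ with $c(E)$ scalar, the expression in parentheses equals (14) with

$$\begin{aligned}\alpha[X]&=B'[X]+\langle F,X\rangle B-\Lambda[X],\\ \beta[X]&=BXB+\langle F,X\rangle B-\Lambda[X],\\ \pi[X]&=F'[X]+\langle F,X\rangle F-q''[X].\end{aligned}$$

Since $\alpha-\beta=S_B$, the last assertion follows from Lemma 3. $\square$

**Proposition 4** *In Proposition 3, suppose that $G$ is isotropic near $M_*$. Then, near $M_*$, $G$ is a positive multiple of an operator (13) in which $W=\chi'$ for a smooth function $\chi$, and $a$ is a function of $\chi$. Moreover, there are a smooth function $\gamma$ and a constant $\kappa$ such that $B_1=B+\gamma W$ satisfies*

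$$W'[X]=B_1XW+WXB_1,\qquad S_{B_1}=\kappa\,W\otimes W. \tag{17}$$

*Proof* Write $G$ as in (13), and put $V[X]=W'[X]-BXW-WXB$. By a congruence we may assume that $W=I$ at the point considered. Subtract from (16) the symmetric term $\langle G[XBY+YBX],Z\rangle$. Then $B$ enters only through $V$, and (16) says that

$$\begin{aligned}&V[X]Y+YV[X]+a(\operatorname{tr}Y)V[X]-\langle F,X\rangle Y\\&\qquad+\big(a\langle V[X],Y\rangle+\langle a'-aF,X\rangle\operatorname{tr}Y\big)I\end{aligned} \tag{18}$$

is symmetric in $X,Y$. Taking $Y=I$ gives, for some $F_0\in\mathbb S$,

$$V[X]=KX+XK+a(\operatorname{tr}X)K+\langle F_0,X\rangle I,\qquad K=\frac{V[I]-\frac12(\operatorname{tr}F)I}{2+an}.$$

Substitute this in (18). Writing $[X,Y]=XY-YX$, we obtain

$$[K,[X,Y]]+\langle2F_0-F,X\rangle Y-\langle2F_0-F,Y\rangle X\in\mathbb RI.$$

The choice $X=uu^\top$, $Y=vv^\top$ with $u\perp v$ gives $2F_0=F$. The remaining commutator has trace zero, so it vanishes. Thus $K$ commutes with all skew-symmetric matrices, and $K=\gamma I$. The only term of (18) that is not now automatically symmetric is $\langle a',X\rangle(\operatorname{tr}Y)I$. Hence $a'$ is a multiple of $I$.

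Undoing the congruence, $a'$ is a multiple of $W$ and

$$W'[X]=\langle F_1,X\rangle W+B_1XW+WXB_1,\qquad B_1=B+\gamma W.$$

Here $\gamma$ and $F_1$ are determined by $V$ and $W$, and are smooth.

We next use the symmetry of $W''$. Normalize $W=I$ again, write $S=S_{B_1}$, and take $X=uu^\top$, $Y=vv^\top$ with $u,v$ independent. We get

$$\big(\langle F_1'[Y],X\rangle-\langle F_1'[X],Y\rangle\big)I+(S[Y]u)\odot u-(S[X]v)\odot v=0.$$

Evaluating this quadratic form on $\{u,v\}^\perp$ shows that $F_1'$ is self-adjoint. Evaluating it on $v^\perp$ then shows that $S[vv^\top]u\in\mathbb Rv$. By Lemma 1, $S$ is a multiple of $W\otimes W$.

Locally $F_1=\zeta'$ for some function $\zeta$. Replacing $W$ by $e^{-\zeta}W$ multiplies (13) by a positive factor and gives (17), with $\kappa$ a smooth function.

Now differentiate $B_1'[X]=B_1XB_1+\kappa WXW$ in the direction $Y$, using (17). All terms together, except $\langle\kappa',Y\rangle WXW$, form an expression symmetric in $X,Y$. Hence $\kappa'=0$. Finally, $W'$ is self-adjoint by (17), so $W=\chi'$ locally. Since $a'$ is a multiple of $\chi'\ne0$, $a$ is locally a function of $\chi$. $\square$

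We record two consequences of (17). First, for every smooth function $\theta$,

$$S_{B_1+\theta W}[X]=(\kappa-\theta^2)WXW+\langle\theta',X\rangle W. \tag{19}$$

Second, suppose that $(\rho W,\tilde B_1)$ also satisfies the first equation of (17), where $\rho>0$ is a function. Then

$$\rho^{-1}\langle\rho',X\rangle W=(\tilde B_1-B_1)XW+WX(\tilde B_1-B_1).$$

For $X=uu^\top$ the right-hand side has rank at most two, so both sides vanish. Therefore

$$\rho'=0\quad\text{and}\quad\tilde B_1=B_1. \tag{20}$$

### 3.3 Classification result

**Theorem 1** *Let $n\ge4$, and let $U$ be a smooth symmetric secant update on $\Omega$.*

(i) *Suppose that $U$ has bounded deterioration with respect to some distance. Then there is an open dense set $\Omega'\subset\Omega$ such that, near each point of $\Omega'$, $U$ is tangent to the least-change update of a distance (4) or (5).*

(ii) *Conversely, if $U$ is tangent on an open set to the least-change update of a distance (4) or (5), then it has bounded deterioration there with respect to that distance.*

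*Proof* Part (ii) follows from Propositions 1 and 2. For (i), Proposition 1 shows that the given distance is compatible and that $U$ is orthogonal for its metric $G$. It suffices to show that a positive multiple of $G$ is locally the metric of (4) or (5).

We use the following observation. Suppose that a field $\hat B$ satisfies $S_{\hat B}=\rho G$ near a point, with $\rho$ nowhere zero. Then $\hat B'$ is self-adjoint, so $\hat B=\psi'$ locally. With $\tau=-\operatorname{sign}\rho$ and $\varphi=-\tau\psi$,

$$\varphi''+\tau\varphi'\otimes\varphi'=|\rho|G.$$

Hence $|\rho|G$ is the metric of a distance (5).

Let $\Omega_1$ be the interior of the set where $G$ is isotropic. Near a point of $\Omega_1$, apply Proposition 4 and solve the scalar equation

$$\frac{d\theta}{d\chi}=a(\chi)(\kappa-\theta^2)$$

with an initial value satisfying $\theta^2\ne\kappa$. By (19), the observation applies to $\hat B=B_1+\theta(\chi)W$.

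Let $\Omega_2=\Omega\setminus\overline{\Omega_1}$. Nonisotropic points are dense in $\Omega_2$. By Proposition 3 and continuity, $F'$ is self-adjoint and $S_B=\rho G$ throughout $\Omega_2$, for a smooth function $\rho$. The set

$$\Omega'=\Omega_1\cup\{M\in\Omega_2\mid\rho\ne0\}\cup\operatorname{int}\{M\in\Omega_2\mid\rho=0\}$$

is open and dense in $\Omega$. Where $\rho\ne0$, the observation applies to $B$.

It remains to consider a point $M_*\in\Omega_2$ near which $S_B=0$. Put $C=B(M_*)$. By uniqueness for ordinary differential equations along rays, $B=(I-C\Delta)^{-1}C$. Write $F=\zeta'$ and $G_1=e^{-\zeta}G$. Then $G_1$ satisfies (16) with $\Gamma(X,Y)=XBY+YBX$. Define $\tilde G$ near $0$ by

$$\langle G_1X,Y\rangle=\langle\tilde G(T(M))T'[X],T'[Y]\rangle.$$

Differentiating and using (12), we see that (16) becomes the symmetry of $\langle\tilde G'[X]Z,Y\rangle$ in $X,Y$. This trilinear form is then fully symmetric. Two applications of the Poincaré lemma give $\tilde G=\varphi''$, so $G_1$ is the metric of (4). $\square$

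**Remark 1** Neither family can be omitted. Consider two compatible distances with proportional metrics. Multiplying one of them by a positive function of $A$ makes the metrics equal, and preserves compatibility and the field $B$. Subtract the two relations (16) with $Z=E$, and multiply by $\operatorname{tr}E$. At nonisotropic points Lemma 3 applies with $\beta[E]=(\operatorname{tr}E)(B-\tilde B)$, so $B=\tilde B$ on this open set. But $S_B$ vanishes for (4) and is definite for (5). Hence the two families can overlap only where the metric is isotropic. Each family realizes any prescribed $G(M_*)$, with $\varphi$ quadratic.

## 4 Updates of rank two

For a smooth field $P(M)\succ0$, consider the following member of the class introduced by Dennis [4]:

$$U(M,s,y)=M+\frac{r\odot p}{p^\top s}-\frac{r^\top s}{(p^\top s)^2}\,pp^\top,\qquad r=y-Ms,\quad p=P(M)s. \tag{21}$$

It is orthogonal for $P^{-1}\otimes P^{-1}$. The relevant fields are

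$$P(M)=(I-\Delta C)P_*(I-C\Delta)-\kappa\,\Delta P_*^{-1}\Delta,\qquad\Delta=M-M_*, \tag{22}$$

with $M_*,C\in\mathbb S$, $P_*\succ0$ and $\kappa\in\mathbb R$. Once $P_*^{-1}$ is stored, such an update costs $O(n^2)$ operations.

**Theorem 2** *Let $n\ge4$.*

(i) *Let $\Omega$ be connected, and let $U$ be a secant update with bounded deterioration such that $\operatorname{rank}(U(M,s,y)-M)\le2$. Then $U$ is tangent on all of $\Omega$ to (21)–(22), with $P\succ0$ on $\Omega$.*

(ii) *Every update (21)–(22) has bounded deterioration near each $M$ with $P(M)\succ0$.*

(iii) *If $\kappa<0$, this update is not tangent on any open set to the least-change update of a distance (4).*

(iv) *$P\succ0$ on all of $\mathbb S$ if and only if either $\kappa<0$, or $\kappa=0$ and $C=0$. The latter case gives the weighted PSB updates.*

*Proof* (i) Let $G$ be the metric of the distance and $H=G^{-1}$. By Proposition 1 and (6), each $H[s\odot\lambda]$ has rank at most two. We first show that $H=P\otimes P$ for some $P\succ0$. This is a linear preserver statement of a classical type (cf. [13]), and we include a proof.

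The $3\times3$ minors of $H[uu^\top+tvv^\top]$ vanish for $t<0$, hence for all $t$. If $H[uu^\top]$ had rank two, differentiating at $t=0$ would give $H[vv^\top](z,z)=0$ for all $v$ and all $z$ in its kernel. This is impossible for $v=z\ne0$. So $H[uu^\top]=p(u)p(u)^\top$, where

$$p(u)=H[uu^\top]u\big/H[uu^\top](u,u)^{1/2}$$

is analytic on $\mathbb R^n\setminus\{0\}$. Self-adjointness gives $\langle p(u),v\rangle^2=\langle p(v),u\rangle^2$. By analyticity and the case $u=v$, we have $\langle p(u),v\rangle=\langle p(v),u\rangle$. Thus $p$ is linear, symmetric and positive definite, as required.

Proposition 4 now applies near every point, with $a=0$. Using its $W$ and $B_1$, put

$$P=W^{-1},\qquad Q=PB_1,\qquad R=B_1PB_1-\kappa W.$$

Then (17) gives

$$P'[X]=-QX-XQ^\top,\qquad Q'[X]=-XR. \tag{23}$$

Symmetry of $Q''$ yields $XR'[Y]=YR'[X]$. Taking $X=uu^\top$ and $Y=vv^\top$ with $u,v$ independent shows that $R'=0$. Integrating (23) from $M_*$ gives (22), with $C=B_1(M_*)$. By (20), the polynomials obtained on overlapping neighborhoods differ by a positive constant factor. Since $\Omega$ is connected, one of them serves everywhere.

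(ii) Put $R=CP_*C-\kappa P_*^{-1}$ and $Q=P_*C-\Delta R$, so that (23) holds. The identities

$$RQ=Q^\top R,\qquad Q^2-PR=\kappa I,\qquad QP=PQ^\top$$

hold at $M_*$. Differentiating them in this order, using (23), shows that they hold everywhere. Hence, where $P\succ0$, the field $B_1=P^{-1}Q$ is symmetric and satisfies (17) with $W=P^{-1}$. Choose a constant $\theta$ with $\theta^2\ne\kappa$. By (19) and the observation in the proof of Theorem 1, a multiple of $W\otimes W$ is locally the metric of a distance (5). Now apply Theorem 1(ii).

(iii) Suppose that such a distance exists, and let $B$ be its field from Proposition 2. Its metric is proportional to $W\otimes W$. By Proposition 4 and (20), $B=B_1+\theta W$ for a smooth function $\theta$, with $B_1$ as in (ii). Since $S_B=0$, evaluating (19) at a matrix of rank one gives $\kappa=\theta^2\ge0$, a contradiction.

(iv) With $z=\Delta s$,

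$$P(M)(s,s)=P_*(s-Cz,\,s-Cz)-\kappa P_*^{-1}(z,z).$$

For fixed $s\ne0$, every $z$ occurs. The expression is always positive if $\kappa<0$, or if $\kappa=0$ and $C=0$. If $\kappa\ge0$ and $C\ne0$, it is nonpositive for $s=Cz\ne0$. If $\kappa>0$ and $C=0$, it is negative for large $z$. $\square$

## 5 Convergence of the primal-dual sequence

Let $\Sigma$ be the set of KKT pairs of (1), let $\bar w=(\bar x,\bar\mu)\in\Sigma$, and put $\bar A=\Psi'_x(\bar w)$. The second-order sufficient condition (SOC) requires $\bar A(u,u)>0$ for every $u\ne0$ such that $\langle f'(\bar x),u\rangle=0$ and $\langle g_i'(\bar x),u\rangle\le0$ for all active $i$.

We quote the following from [8, Sect. 2, Theorem 1 and Proposition 4]. Under SOC there are $c,\varepsilon,\beta_1,\beta_2>0$ such that, whenever $\mu^k\ge0$, $\|w^k-\bar w\|<\varepsilon$ and $\|M_k-\bar A\|<\varepsilon$, the number $d_k=\operatorname{dist}(w^k,\Sigma)$ satisfies $\beta_1d_k\le\sigma_k\le\beta_2d_k$. If also $\sigma_k>0$, then (2) has a solution with

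$$\|w^{k+1}-w^k\|\le c\,\sigma_k, \tag{24}$$

and every such solution satisfies $d_{k+1}\le d_k/2$.

With (9) in place of the Bregman identity, the argument of [8] applies to all the updates classified above. No restriction on $n$ is needed here.

**Theorem 3** *Let $f''$ and $g''$ be Lipschitz near $\bar x$, let SOC hold at $\bar w$, and let $U$ be a secant update with bounded deterioration near $\bar A$. Generate $w^{k+1}$ by (2) and (24), and set $M_{k+1}=U(M_k,s^k,y^k)$, with $M_{k+1}=M_k$ if $s^k=0$. If $\mu^0\ge0$ and $(w^0,M_0)$ is close enough to $(\bar w,\bar A)$, then the iteration is well defined. It either stops at a point of $\Sigma$ or converges Q-superlinearly to one.*

*Proof* Put $N_k=\int_0^1\Psi'_x(x^k+ts^k,\mu^{k+1})\,dt$, so that $y^k=N_ks^k$. Fix a small $\delta\in(0,\varepsilon)$, and suppose that $w^j$ and $M_j$ are within $\delta$ of $\bar w$ and $\bar A$ for $j\le k$. Then $\|w^{j+1}-w^j\|\le c\beta_22^{-j}d_0$. Consequently, with constants independent of $k$,

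$$\|w^{j+1}-\bar w\|+\|N_j-\bar A\|=O(\|w^0-\bar w\|),\qquad\|N_j-N_{j-1}\|=O(2^{-j}d_0).$$

Apply (9) with $A=N_j$, use the Lipschitz continuity of $D$, and sum over $j$. This gives

$$D(N_k,M_{k+1})+\eta\sum_{j\le k}\|M_{j+1}-M_j\|^2\le D(N_0,M_0)+O(d_0).$$

Near $(\bar A,\bar A)$, the distance $D(A,M)$ dominates a positive multiple of $\|A-M\|^2$. So, for a good enough start, $w^{k+1}$ and $M_{k+1}$ are again within $\delta$. By induction the iteration is well defined. If it does not stop, then $w^k\to\hat w\in\Sigma$ and $M_{k+1}-M_k\to0$.

The first line of (2) and (3) give $\Psi(w^{k+1})=(M_{k+1}-M_k)s^k=o(\sigma_k)$. The second line of (2) and (24) give $\min\{-g(x^{k+1}),\mu^{k+1}\}=O(\sigma_k^2)$. Hence $\sigma_{k+1}=o(\sigma_k)$. The rate follows because $d_k\le\|w^k-\hat w\|\le2c\beta_2d_k$. $\square$

## 6 Examples

*Example 1* Take $M_*=C=0$, $P_*=I$ and $\kappa=-1$ in (22). The update is (21) with

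$$p=s+M^2s.$$

It is defined for every symmetric $M$, every $s\ne0$ and every $y$. To find a distance for it, let $\varphi(M)=\frac12\log\det(I+M^2)$ and $W=(I+M^2)^{-1}$. Then $\varphi'=MW$ and $\varphi''+\varphi'\otimes\varphi'=W\otimes W$. Formula (5) with $\tau=1$ becomes

$$D(A,M)=\tfrac12\log\det(I+A^2)+\tfrac12\log\det(I+M^2)-\log\det(I+MA).$$

Thus Theorem 3 applies at every Hessian satisfying SOC, including singular and indefinite ones. By Theorem 2(iii), this update is not tangent to any smooth nondegenerate Bregman update, even after a change of variable $T$.

*Example 2* On the positive definite cone, consider (21) with $p=M^ts$, where $t\in\mathbb R$. The values $t=0,1,2$ correspond, to first order, to PSB, to BFGS and DFP, and to PSB applied to the inverse matrix. They are obtained from (22) with $M_*=P_*=I$ and

$$(C,\kappa)=(0,0),\qquad(-\tfrac12I,\tfrac14),\qquad(-I,0).$$

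No other $t$ gives bounded deterioration when $n\ge4$. Indeed, by Theorem 2(i), $M^t$ would be proportional to a field (22). For $M=\operatorname{diag}(m_1,\dots,m_n)$, the entry $P_{ii}$ is a polynomial of degree at most two in $m_i$ alone. The relation $P_{11}/P_{22}=(m_1/m_2)^t$ then forces $t\in\{0,1,2\}$.

## 7 Final remarks

The Bregman identity in [8] appears at first to be a convenient sufficient condition. Theorem 1 and Proposition 2 show that it is close to necessary. For $n\ge4$, a smooth symmetric update with bounded deterioration is tangent, locally on an open dense set, to an update that satisfies the same identity (11) exactly. The distances needed are (4) and (5).

The result concerns bounded deterioration for all step directions, measured by a distance that is smooth in both arguments. It does not exclude convergence of other updates along the particular steps produced by an algorithm, and it does not cover nonsmooth error measures such as the nuclear norm. Two cases remain open: dimensions two and three, where the proof of Lemma 3 does not apply, and the nonsymmetric matrices needed for general variational inequalities. We have not tested the updates with $\kappa<0$ numerically.
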